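# Stein's isotonized estimator dominates the sample covariance matrix in large complex elliptically contoured samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's isotonized covariance estimator performs very well in simulations, but its derivation gives no risk guarantee. We study it in the complex elliptically contoured MANOVA model with dimension $p$ and $n$ residual degrees of freedom. We prove that, if $n\ge n_0(\varepsilon)$ and $2\le p\le(1-\varepsilon)n$, it dominates the sample covariance matrix under the Stein loss. This holds for every scale matrix and every density generator under which the sample covariance matrix is unbiased and has finite risk. The improvement is at least $1-\varepsilon$ times that of the James–Stein type minimax estimator. The corresponding statement for real data is false. For complex normal errors and the Efron–Morris loss, we prove dominance for all $n>p\ge2$.

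*Key words:* covariance matrix, Stein's isotonized estimator, complex Wishart distribution, Haff–Stein identity, dominance, minimax.

*MSC:* primary 62H12; secondary 62C15, 62C20.

## 1 Introduction

We consider estimation of the $p\times p$ positive definite scale matrix $\Sigma$ in the complex linear model
$$Y=C\beta+E. \tag{1}$$
Here $C$ is a known $N\times m$ matrix of rank $m$, the matrix $\beta$ is unknown, and $E$ has density $\operatorname{Det}(\Sigma)^{-N}f(\operatorname{Tr}(\Sigma^{-1}e^*e))$ on $\mathbb C^{N\times p}$. Let $n=N-m$, and let $S$ be the residual matrix of sums of squares and products. We assume that

(i) $n>p\ge2$;

(ii) $\mathbb E[S]=n\Sigma$ and $\mathbb E|\log\operatorname{Tr}(\Sigma^{-1}S)|<\infty$.

Condition (ii) fixes the scale of $f$ and makes the risk of the sample covariance matrix $S/n$ finite.

For real normal data, James and Stein (1961) improved on $S/n$ by a triangular minimax estimator. Stein (1977) and Dey and Srinivasan (1985) obtained a further improvement by multiplying the sample eigenvalues by constants. Kubokawa and Srivastava (1999) carried these results over to real elliptical errors, and Konno (2007) to model (1).

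The estimator that Stein (1975) proposed is different. He dropped the derivative terms from an unbiased estimate of the risk, minimized the remainder, and pooled neighbouring eigenvalues to restore positivity and order. The result adapts to the spacing of the eigenvalues, and it has been a benchmark since the simulations of Lin and Perlman (1985). Haff (1991) derived a related estimator, and Rajaratnam and Vincenzi (2016) examined Stein's estimator through its unbiased risk estimate. We know of no published theorem, real or complex, showing that it dominates $S/n$.

Later work has concentrated on approximating the best equivariant rule. See Ledoit and Wolf (2018) for asymptotic optimality, Lin and Pan (2024) for rates under regularity conditions on the spectrum, and Yekutieli et al. (2026) for a Bayesian approach. These results do not decide dominance. Dominance concerns every $\Sigma$, and the largest possible uniform gain is only of order $p^3/n^2$. The terms that Stein dropped are of order $1/n$ even when $p=2$.

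We show that in the complex model Stein's estimator does dominate $S/n$, for all large $n$ and all $2\le p\le(1-\varepsilon)n$, with an asymptotically best possible uniform margin. In the complex Haff–Stein identity, the dropped terms cancel against the others through third order. Pooling then produces a gain that pays for the remainder. For real data the cancellation fails, and so does the conclusion. Our threshold $n_0(\varepsilon)$ is not explicit, and under the Stein loss we do not settle small $n$ or the range $p/n\to1$.

Section 2 states four lemmas and derives the dominance theorems from them. Section 3 proves the lemmas.

## 2 Main Result

We use the Stein loss
$$\mathcal L(\hat\Sigma,\Sigma)=\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-\log\operatorname{Det}(\hat\Sigma\Sigma^{-1})-p \tag{2}$$
and denote its risk by $\mathcal R$. Put
$$d_k=n+p+1-2k,\qquad K=\sum_k(d_k-n)^2=\frac{p(p^2-1)}3,\qquad \Delta=\sum_k\log\frac n{d_k}.$$
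By symmetry, $\Delta=-\frac12\sum_k\log\{1-(d_k-n)^2/n^2\}$. Hence
$$\Delta\ge \frac K{2n^2}\ge\frac{p^3}{8n^2},\qquad\text{and}\qquad \frac{n^2\Delta}K\to\frac12\quad\text{if } p/n\to0. \tag{3}$$

Let $S=TT^*$ be the Cholesky decomposition. The James–Stein type estimator $T\operatorname{Diag}(1/d_k)T^*$ has constant risk $\mathcal R(S/n,\Sigma)-\Delta$, by Proposition 2.1 of Konno (2007). Under normality it is minimax, by the invariance argument of Kiefer (1957) and James and Stein (1961). So in the normal model no estimator based on $S$ improves on $S/n$ by a uniform margin larger than $\Delta$.

After a unitary transformation of (1) we have $S=Z^*Z$, where $Z\Sigma^{-1/2}$ is spherically distributed in $\mathbb C^{n\times p}$. Thus $\xi=\operatorname{Tr}(\Sigma^{-1}S)$ is independent of $S/\xi$, and the law of $S/\xi$ does not involve $f$. For two scale equivariant estimators, the difference of losses has the form $\xi h_1(S/\xi)+h_2(S/\xi)$. Since $\mathbb E\xi=np$, the difference of risks does not depend on $f$. All our estimators are scale equivariant, so **all expectations below are taken under the complex Wishart law $\mathcal{CW}_p(n,\Sigma)$.**

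Constants implied by $\lesssim$ and $O(\cdot)$ are absolute unless stated otherwise. For vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product.

### 2.1 Integration by parts and eigenvalue identities

Write $S=U\operatorname{Diag}(\ell_1,\dots,\ell_p)U^*$, with $\ell_1>\dots>\ell_p$ and $U=(u_1,\dots,u_p)$. Put $x_i=\log\ell_i$, $g_k=x_k-x_{k+1}$ and $\partial_i=\partial/\partial x_i$. For $i\ne j$ let
$$c_{ij}=\coth\frac{x_i-x_j}2,\qquad q_{ij}=\sinh^{-2}\frac{x_i-x_j}2 ,$$
and set $c_i=\sum_{j\ne i}c_{ij}$, $Q_i=\sum_{j\ne i}q_{ij}$ and $Q=\sum_iQ_i$. Stein's coefficients are
$$\alpha_i=n-p+1+2\sum_{j\ne i}\frac{\ell_i}{\ell_i-\ell_j}=n+c_i. \tag{4}$$
They satisfy $\partial_i\alpha_i=-Q_i/2$ and $\partial_j\alpha_i=q_{ij}/2$. Since $c_{ij}=-c_{ji}>1$ for $i<j$,
$$\sum_{i\le k}\alpha_i\ge\sum_{i\le k}d_i,\qquad \sum_{i\le p}\alpha_i=\sum_{i\le p}d_i=np. \tag{5}$$
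Finally, define
$$B_i=\ell_iu_i^*\Sigma^{-1}u_i,\qquad A_i=\mathbb E[B_i\mid x],\qquad s_i=\alpha_i-A_i .$$

**Lemma 2.1**

(a) *Let $y(x,U)$ be locally Lipschitz in $x$ on $x_1>\dots>x_p$, and let $\omega=1+1/\min_kg_k$. Suppose that $|y|/\omega$ and $|\partial_iy|/\omega^2$ are bounded by a multiple of $1+\ell_1+\ell_p^{-1}$. Then*
$$\mathbb E[B_iy]=\mathbb E[\alpha_iy+\partial_iy].$$
*In particular, $\mathbb E[s_iy]=-\mathbb E[\partial_iy]$ if $y$ depends only on $x$.*

(b) *$A_i/\ell_i$ is nondecreasing in $i$.*

(c) *For every fixed index set $I$,*
$$\mathbb E\Big(\sum_{i\in I}s_i\Big)^2\le\mathbb E\Big[\sum_{i\in I}A_i+\frac12\sum_{i\in I,\,j\notin I}q_{ij}\Big].$$

(d) *$\mathbb E\sum_iA_i=np$ and $\mathbb E\sum_i(A_i-n)^2\le np^2$.*

**Proof.** See Section 3.1.

Part (a) is a coordinatewise form of the complex Haff–Stein identity of Svensson and Lundberg (2004) and Konno (2007, Lemma 2.4). Part (b) is the complex form of the ordering argument of Sheena and Takemura (1992).

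**Lemma 2.2** *We have*
$$|c|^2-Q=K,\qquad \sum_i(c_i^3-3c_iQ_i)=0,$$
$$\sum_i\frac{\alpha_i-1}{\ell_i}=(n-p)\operatorname{Tr}S^{-1},\qquad \sum_i\frac{(\alpha_i-1)^2-Q_i}{\ell_i}=(n-p)^2\operatorname{Tr}S^{-1}.$$

**Proof.** See Section 3.2.

Identities of this kind are classical for the Calogero–Sutherland system. The first expresses the disappearance of the pair potential in the unitary case (Sutherland, 1971).

### 2.2 The isotonized estimator

Let $b_1\le\dots\le b_p$ minimize $\sum_i\ell_i(b_i-\alpha_i/\ell_i)^2$, and put $\hat\alpha_i=\ell_ib_i$. Stein's isotonized estimator is
$$\hat\Sigma^{(ST)}=U\operatorname{Diag}(\ell_1/\hat\alpha_1,\dots,\ell_p/\hat\alpha_p)U^*. \tag{6}$$
A *block* is a maximal interval of indices on which $b_i$ is constant. An index is *pooled* if its block has more than one element. Write $\alpha_J=\sum_{i\in J}\alpha_i$, and likewise for other sequences. Put
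$$r_i=\alpha_i-\hat\alpha_i,\qquad w_i=\hat\alpha_i-n,\qquad\text{so that } c=w+r.$$

We use three standard facts on isotonic regression (Robertson et al., 1988, Chapter 1). Each $b_i$ is a min–max of the ratios $\alpha_J/\ell_J$ over intervals $J$, so it is locally Lipschitz. On a block $J$ it equals $\alpha_J/\ell_J$. Moreover,
$$R_k:=\sum_{i\le k}r_i\ge0,\quad\text{with equality when $k$ ends a block}. \tag{7}$$
Thus $\sum r_i=\sum w_i=0$, and $b_1>0$ by (5). Summation by parts gives
$$\langle r,y\rangle\le0\quad\text{whenever $y_i$ is nondecreasing in $i$ within each block.} \tag{8}$$
The ordering of the $b_i$ is equivalent to
$$\hat\alpha_{k+1}\ge e^{-g_k}\hat\alpha_k. \tag{9}$$

**Remark 2.1** Stein's algorithm, described by Lin and Perlman (1985), first merges any group $J$ with $\alpha_J\le0$ into its predecessor. It then merges neighbours whose ratios $\ell_J/\alpha_J$ are in the wrong order. By (7), $\alpha_J/\ell_J$ is at least the block value on an initial segment of a block, and at most that value on a final segment. So neither step joins different blocks, and at termination all groups within a block have the same ratio. The algorithm therefore returns (6).

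Let $Q_i^{o}$ be the sum of $q_{ij}$ over the indices $j$ outside the block of $i$. Define
$$\varrho(t)=\sum_j\operatorname{sech}(x_j-t),\qquad \Gamma_i=-\partial_ir_i=\partial_i\hat\alpha_i+Q_i/2 .$$
The next lemma is deterministic.

**Lemma 2.3**

(a) *$(\sqrt n-\sqrt p)^2\le\hat\alpha_i\le(\sqrt n+\sqrt p)^2$. In particular, $|w_i|\le3\sqrt{np}$.*

(b) *$Q_i^o\lesssim n\varrho(x_i)\le np$. If $b_k<b_{k+1}$, then $q_{k,k+1}\le16np$.*

(c) *Let $J$ be the block of $i$ and let $\lambda_i=\ell_i/\ell_J$. Almost everywhere,*
$$\partial_i\hat\alpha_i=(1-\lambda_i)\hat\alpha_i-\lambda_iQ_i^o/2,\qquad \Gamma_i\ge(1-\lambda_i)(\hat\alpha_i+Q_i/2)\ge0 .$$

**Proof.** See Section 3.3.

The last lemma says that closely spaced eigenvalues force a comparable amount of pooling on average, whatever $\Sigma$ may be.

**Lemma 2.4** *Let $H=\sum_kg_k^{-2}$. Then $Q\le14H$ and $\sum_{i<j}(j-i)q_{ij}\lesssim H\log p$. Moreover,*
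$$\mathbb EH\le4np+2\,\mathbb E|r|^2\lesssim np^2 .$$

**Proof.** See Section 3.4.

### 2.3 Risk comparison

By Lemma 2.1(d), the risk difference is
$$D:=\mathcal R(\hat\Sigma^{(ST)},\Sigma)-\mathcal R(S/n,\Sigma)=\mathbb E\sum_i\Big\{\frac{A_i}{\hat\alpha_i}-1+\log\frac{\hat\alpha_i}n\Big\}. \tag{10}$$
We first treat small $p/n$. Put
$$\eta=\sqrt{p/n},\qquad G=|r|^2+\sum_i\Gamma_i,\qquad \Lambda=\sum_i(w_i^3-3w_iQ_i).$$
The quantity $G$ measures the gain from pooling.

Suppose that $\eta$ is below a small absolute constant. By Lemma 2.3(a), $\hat\alpha_i\ge n/2$, and eigenvalues in the same block differ by a factor of at most 2. Hence $\lambda_i\le2/3$ for pooled $i$, and
$$\Gamma_i\ge(n+Q_i)/6\quad\text{for pooled } i. \tag{11}$$
For the other indices, $r_i=0$ and $Q_i=Q_i^o\lesssim np$. Together with Lemma 2.2, this gives
$$Q\le6G+O(\min\{Q,np^2\}),\qquad |w|^2\le2|c|^2+2|r|^2\lesssim K+Q+G. \tag{12}$$
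Consequently, for every $\delta>0$,
$$\eta|r||w|\le\delta G+O(\eta^2/\delta)(K+Q+G). \tag{13}$$

**Proposition 2.1** *If $\eta$ is below an absolute constant, then for every $\Sigma$,*
$$n^2D\le-\frac K2-\frac{\mathbb EG}5+\frac{\mathbb E\Lambda}{3n}+O(\eta^2)(K+\mathbb EQ).$$

**Proof.** By Lemma 2.1(b), $A_i/\hat\alpha_i$ is nondecreasing within blocks. So (8) gives
$$\sum_i\frac{A_i}{\hat\alpha_i}\le\sum_iA_iy_i,\qquad y_i=\frac1{\hat\alpha_i}\Big(1-\frac{3r_i}{4n}\Big).$$
Lemma 2.1(a) applies to $y_i$, because $1/\hat\alpha_i$ and $\partial_i\hat\alpha_i$ are bounded. Using $\sum r_i=0$ and $\partial_i\hat\alpha_i=\Gamma_i-Q_i/2$, we obtain $D\le\mathbb E[D_1+D_2]$, where
$$D_1=\sum_i\Big\{\log\frac{\hat\alpha_i}n+\frac{r_i}{\hat\alpha_i}+\frac{Q_i}{2\hat\alpha_i^2}\Big\},$$
$$D_2=\sum_i\Big\{-\frac{3r_i^2}{4n\hat\alpha_i}-\Big(\frac1{\hat\alpha_i^2}-\frac3{4n\hat\alpha_i}\Big)\Gamma_i+\frac{3r_i\,\partial_i\hat\alpha_i}{4n\hat\alpha_i^2}\Big\}.$$

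Since $|w_i|\le3n\eta$,
$$n^2\log\frac{\hat\alpha_i}n\le nw_i-\frac{w_i^2}2+\frac{w_i^3}{3n},\qquad \frac{n^2}{\hat\alpha_i}=n-w_i+\frac{w_i^2}{\hat\alpha_i},\qquad \frac{n^2}{\hat\alpha_i^2}=1-\frac{2w_i}n+O(\eta^2).$$
The linear terms in $n^2D_1$ sum to zero. By Lemma 2.2, the quadratic terms sum to
$$\tfrac12\big(Q-|w|^2-2\langle r,w\rangle\big)=\tfrac12\big(Q-|c|^2+|r|^2\big)=\tfrac12\big(|r|^2-K\big).$$
Therefore
$$n^2D_1\le\tfrac12\big(|r|^2-K\big)+\frac{\Lambda}{3n}+O\big(\eta|r||w|+\eta^2Q\big).$$

Only pooled indices contribute to the last term of $D_2$. For these, Lemma 2.3 and (11) give $|\partial_i\hat\alpha_i|\lesssim\min\{np,\Gamma_i\}\le n\eta\sqrt{\Gamma_i}$. Hence
$$n^2D_2\le-\tfrac34|r|^2-\tfrac14\sum_i\Gamma_i+O(\eta G).$$
On adding the two bounds, the terms in $|r|^2$ and $\Gamma_i$ combine to $-G/4$. The result follows from (13) with a small absolute $\delta$. $\square$

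**Proposition 2.2** *If $p\le(1-\varepsilon)n$, then for every $\Sigma$,*
$$D\le-\Delta+O\big(p\,n^{-1/4}\sqrt{\log n}\big),$$
*where the constant depends only on $\varepsilon$.*

**Proof.** Constants in this proof may depend on $\varepsilon$. We have $\hat\alpha_i\gtrsim n$ and $d_i\gtrsim n$. Let $s^\star=\max_k|s_1+\dots+s_k|$. Summing Lemma 2.1(c) over the sets $I=\{1,\dots,k\}$ and using Lemma 2.4 gives
$$\mathbb E(s^\star)^2\le np^2+\tfrac12\mathbb E\sum_{i<j}(j-i)q_{ij}\lesssim np^2\log n. \tag{14}$$

*The logarithmic part of (10).* Let $I$ be the initial segment of a block $J$ that ends at $k$, and let $\lambda=\ell_I/\ell_J$. Lemma 2.1(b) gives $A_I\le\lambda A_J$, so
$$R_k=\alpha_I-\lambda\alpha_J\le s_I-\lambda s_J\le4s^\star .$$
Since $1/d_i$ is increasing, (5) gives $\sum(\alpha_i-d_i)/d_i\le0$. Hence
$$\Delta+\sum_i\log\frac{\hat\alpha_i}n\le\sum_i\frac{\hat\alpha_i-d_i}{d_i}\le-\sum_i\frac{r_i}{d_i}=\sum_{k<p}R_k\Big(\frac1{d_{k+1}}-\frac1{d_k}\Big)\lesssim\frac{s^\star}n. \tag{15}$$

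*The trace part of (10).* By (8), $\sum r_i/\hat\alpha_i\le0$. Therefore
$$\sum_i(A_i/\hat\alpha_i-1)\le-\sum_i s_i/\hat\alpha_i .$$
We split the right side using the weights $\zeta_i=\varrho(x_i)/(\varrho(x_i)+M)$, where $M=n^{3/4}$. We have $|\partial_i\zeta_i|\le1$ and $(1-\zeta_i)\varrho(x_i)\le M$. Lemma 2.3 gives $-\partial_i\hat\alpha_i\lesssim n\varrho(x_i)$. Thus
$$-\mathbb E\sum_is_i\frac{1-\zeta_i}{\hat\alpha_i}=\mathbb E\sum_i\partial_i\frac{1-\zeta_i}{\hat\alpha_i}\lesssim\frac{pM}n. \tag{16}$$

Now put $y_i=\zeta_i/\hat\alpha_i$, so that $y_i\lesssim\varrho(x_i)/(nM)$. From $|\varrho'|\le\varrho$ and (9) we get $y_k\ge e^{-2g_k}y_{k+1}$. Hence
$$(y_{k+1}-y_k)_+\lesssim\frac{(1-e^{-g_k})\varrho(x_{k+1})}{nM}\le\frac1{nM}\int_{x_{k+1}}^{x_k}\varrho(t)\,dt .$$
Likewise $y_1\lesssim(nM)^{-1}\int_{x_1}^\infty\varrho$. The total variation of $(0,y_1,\dots,y_p,0)$ is twice its total increase. As $\int\varrho=\pi p$, it is $O(p/(nM))$. Summation by parts yields
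$$\Big|\sum_is_iy_i\Big|\lesssim \frac{p\,s^\star}{nM}.$$
Combining this with (14)–(16) and $p\le n$ completes the proof. $\square$

**Theorem 2.1** *For each $\varepsilon\in(0,1)$ there is $n_0(\varepsilon)$ with the following property. If $n\ge n_0(\varepsilon)$ and $2\le p\le(1-\varepsilon)n$, then under the loss (2),*
$$\mathcal R(\hat\Sigma^{(ST)},\Sigma)\le\mathcal R(S/n,\Sigma)-(1-\varepsilon)\sum_{k=1}^p\log\frac n{n+p+1-2k}$$
*for every $\beta$, every positive definite $\Sigma$, and every $f$ satisfying (ii). In particular, $\hat\Sigma^{(ST)}$ then has strictly smaller risk than $S/n$ at every parameter value.*

**Proof.** Consider any sequence $(n,p,\Sigma)$ with $n\to\infty$ and $2\le p\le(1-\varepsilon)n$. It suffices to show that $D\le-(1-o(1))\Delta$ along some subsequence. We may therefore assume that one of the cases below holds throughout. In Cases 2–4 we have $\eta\to0$, so by (3) it is enough to prove $n^2D+K/2\le o(K)$.

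*Case 1: $p>n^{9/10}$.* Proposition 2.2 and (3) give
$$(D+\Delta)/\Delta\le O\big(n^{7/4}p^{-2}\sqrt{\log n}\big)=o(1).$$

*Case 2: $\sqrt n\le p\le n^{9/10}$.* From $|w_i|\le3n\eta$ and (12),
$$|\Lambda|/n\lesssim\eta(K+Q+G). \tag{17}$$
Here $np\le p^3\le4K$, so Lemma 2.4 gives $\mathbb EQ\lesssim K+\mathbb EG$. Proposition 2.1 now gives $n^2D+K/2\le O(\eta K)$.

*Case 3: $p<\sqrt n$ and $p\to\infty$.* The cubic identity of Lemma 2.2 gives
$$\Lambda=\sum_i(w_i^3-c_i^3+3r_iQ_i).$$
Since $r$ vanishes off the pooled indices, (11) implies
$$|\Lambda|/n\lesssim\eta|r||w|+G^{3/2}/n. \tag{18}$$
If $G\ge\eta^{1/2}np^2$, then (17) and (12) give $|\Lambda|/n\lesssim\eta^{1/2}G$. Otherwise $G^{1/2}/n\le\eta^{1/4}$, and we use (18). In both situations,
$$|\Lambda|/n\lesssim\eta|r||w|+\eta^{1/4}G.$$
Insert this into Proposition 2.1 and apply (12) and (13). For large $n$ we obtain
$$n^2D+\frac K2\le-\frac{\mathbb EG}7+O(\eta^2K)+O(p)\,\mathbb E\min\{Q/n,\,p^2\}. \tag{19}$$
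By Lemma 2.4, the last term is $O(p^2+\eta^2\mathbb EG)$. Hence $n^2D+K/2\le O(\eta^2+1/p)K=o(K)$.

*Case 4: $p$ is constant.* Inequality (19) still holds. By unitary equivariance, take $\Sigma=\operatorname{Diag}(\sigma_1,\dots,\sigma_p)$ with $\sigma_1\ge\dots\ge\sigma_p$, and let $W=\Sigma^{-1/2}S\Sigma^{-1/2}$. Then $\sqrt n(W/n-I)$ converges to a normal law with full support on the Hermitian matrices. By the Courant–Fischer formula, every $\ell_i/\sigma_i$ lies between the extreme eigenvalues of $W$.

Suppose first that $\sqrt n\min_k\log(\sigma_k/\sigma_{k+1})\to\infty$. Then $\sqrt n\min_k g_k\to\infty$ and $Q/n\to0$ in probability. By bounded convergence, the last term of (19) tends to zero, as required.

Otherwise there is a fixed $k$ such that $\sqrt n\log(\sigma_k/\sigma_{k+1})$ converges along a subsequence. Let $\Omega_n$ be the identity matrix with its $k$th diagonal entry replaced by $\sigma_{k+1}/\sigma_k$. Put $\tau=1/(20\sqrt p)$. Since $\sqrt n(\Omega_n-I)$ converges, the event
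$$\|W/n-\Omega_n\|_{\rm op}\le\tau/\sqrt n$$
has probability bounded away from zero.

On this event, for large $n$, the matrix $S/n$ lies between the two matrices $(1\mp2\tau/\sqrt n)\Sigma\Omega_n$. The $k$th and $(k+1)$th eigenvalues of $\Sigma\Omega_n$ coincide, so $g_k\le5\tau/\sqrt n$ and $q_{k,k+1}>16np$. By Lemma 2.3(b) the index $k$ is pooled, and (11) gives $G\ge n/6$. Thus $\mathbb EG\to\infty$, while the other terms on the right of (19) remain bounded. $\square$

**Remark 2.2** *Theorem 2.1 fails for real data.* For the real Wishart law, Stein's estimator is again given by (4) and (6). The Haff–Stein identity differs only in having $2\partial_i$ in place of $\partial_i$ (Stein, 1977). Let $\nu=2$ in the real case and $\nu=1$ in the complex case.

Take $p=2$, and write $c=c_{12}$ and $y=n/c^2$. Pooling occurs exactly when $y\le1$. Direct substitution gives $D=\mathbb E\hat D$, where
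$$\hat D=\begin{cases}\displaystyle\log\Big(1-\frac{c^2}{n^2}\Big)+\nu\,\frac{(c^2-1)(n^2+c^2)}{(n^2-c^2)^2},&y>1,\\[2mm] \displaystyle\log\Big(1-\frac yn\Big)+\frac{2y-2-\nu(1+y/n)}{n-y},&y\le1.\end{cases}$$
The function $n\hat D$ is uniformly bounded. It converges to $(\nu-1)/y$ for $y>1$, and to $y-2-\nu$ for $y\le1$.

In the real case take $\log(\sigma_1/\sigma_2)=2a/\sqrt n$. Then $y$ converges in law to a noncentral $\chi^2_2(a^2)$ variable $y_a$, and
$$\lim nD\ge\mathbb E[y_a^{-1};\,y_a>1]-4\,\mathbb P(y_a\le1).$$
As $a\to\infty$, the first term is asymptotic to $a^{-2}$ and the second is exponentially small. So for a large fixed $a$, the real estimator has larger risk than $S/n$ for all large $n$.

**Remark 2.3** *The factor $1-\varepsilon$ in the margin cannot be replaced by 1.* Take $\nu=1$, $p=2$ and any fixed $n\ge3$. On $\{y>1\}$, with $z=(c^2-1)/(n^2-c^2)$,
$$\hat D+\Delta=-\log(1+z)+z\,\frac{n^2+c^2}{n^2-c^2}\ge\frac{8\ell_2}{n^4\ell_1}.$$
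Let $\rho=\sigma_2/\sigma_1\to0$. The ratio $\ell_2/\ell_1$ differs from $\rho$ by at most a factor equal to the condition number of $W$, which has finite mean. So $\{y\le1\}$ contributes $o(\rho)$ to $D+\Delta$, while its complement contributes at least a positive multiple of $\rho$. Hence $D>-\Delta$ for small $\rho$.

Under the loss of Efron and Morris (1976),
$$\mathcal L_0(\hat\Sigma,\Sigma)=\operatorname{Tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S\},$$
the cancellation is exact and no condition on the size of $n$ is needed.

**Theorem 2.2** *Let the errors be complex normal and let $n>p\ge2$. Under $\mathcal L_0$, for every $\Sigma$, the risk of $\hat\Sigma^{(ST)}$ is smaller than that of $S/n$ by more than $(p^2-1)\operatorname{Tr}\Sigma^{-1}/(n-p)$. If $\alpha_i$ is replaced by $\alpha_i-1$ in the construction of (6), the resulting estimator strictly dominates $S/(n-p)$, the best multiple of $S$.*

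**Proof.** For an estimator with inverse $U\operatorname{Diag}(y_i/\ell_i)U^*$, the risk equals, up to a term not involving $y$,
$$\mathbb E\sum_i\frac{y_i^2-2y_iA_i}{\ell_i}=\mathbb E\sum_i\frac{y_i^2-2y_i(\alpha_i-1)-2\partial_iy_i}{\ell_i}. \tag{20}$$
By Lemma 2.2, for constant $y_i=y$ this is $\{(y-n+p)^2-(n-p)^2\}\,\mathbb E\operatorname{Tr}S^{-1}$. For $y_i=\alpha_i-a$ with $a\in\{0,1\}$, it is $\{(1-a)^2-(n-p)^2\}\,\mathbb E\operatorname{Tr}S^{-1}$.

Isotonization projects $(y_i/\ell_i)$, with weights $\ell_i$, onto a closed convex cone. By Lemma 2.1(b), this cone contains $(A_i/\ell_i)$. The projection moves the point with positive probability, so it strictly decreases (20). Both claims follow, since $\mathbb E\operatorname{Tr}S^{-1}=\operatorname{Tr}\Sigma^{-1}/(n-p)$. $\square$

## 3 Proofs of Lemmas

For Lemma 2.1 we integrate by parts in the eigenvalues, following Sheena (1995). Lemma 2.3 applies (8) to Cauchy kernels, which are the usual test functions of random matrix theory. Lemma 2.4 combines a deterministic inequality for the spacings with a Cramér–Rao type bound.

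### 3.1 Proof of Lemma 2.1

With respect to Lebesgue measure on $x_1>\dots>x_p$ and Haar measure, $(x,U)$ has density proportional to
$$\prod_i\ell_i^{\,n-p+1}\prod_{i<j}(\ell_i-\ell_j)^2\exp\Big(-\sum_iB_i\Big).$$
Its logarithmic derivative in $x_i$ is $\alpha_i-B_i$. The density vanishes quadratically when a gap closes, and $n>p$. Under the stated growth conditions, all terms are therefore integrable, and the boundary terms in $x_i$ vanish. This proves (a).

For (b), let $i<j$ and $z=u_i^*\Sigma^{-1}u_i-u_j^*\Sigma^{-1}u_j$. Interchanging $u_i$ and $u_j$ preserves Haar measure, changes the sign of $z$, and multiplies the density by $e^{(\ell_i-\ell_j)z}$. Hence $\mathbb E[z\mid x]\le0$.

For (c), apply (a) to $y=\sum_{j\in I}(\alpha_j-B_j)$ and sum over $i\in I$. This gives
$$\mathbb Ey^2=-\mathbb E\sum_{i\in I}\partial_iy=\mathbb E\Big[\sum_{i\in I}B_i+\frac12\sum_{i\in I,\,j\notin I}q_{ij}\Big].$$
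Now condition on $x$ and use Jensen's inequality.

For (d), the $B_i$ are the diagonal entries of a Hermitian matrix with the same eigenvalues as $W\sim\mathcal{CW}_p(n,I)$. Thus $\sum B_i=\operatorname{Tr}W$ and $\sum(B_i-n)^2\le\operatorname{Tr}(W-nI)^2$. These two traces have means $np$ and $np^2$. Jensen's inequality finishes the proof. $\square$

### 3.2 Proof of Lemma 2.2

The function $F(z)=\sum_j\coth\{(z-x_j)/2\}$ has period $2\pi\sqrt{-1}$ and tends to $\pm p$ as $\operatorname{Re}z\to\pm\infty$. Near a pole,
$$F(x_i+z)=\frac2z+c_i+\Big(\frac16-\frac{Q_i}2\Big)z+e_iz^2+\cdots .$$
Here $\sum c_i=\sum e_i=0$, because $\coth$ and its second derivative are odd.

Integration around a period strip shows that the residues of $F^k$ sum to $p^k-(-p)^k$. For $k=3$ and $k=4$ this gives
$$\sum_i(6c_i^2+2-6Q_i)=2p^3,\qquad 8\sum_i(c_i^3-3c_iQ_i+c_i+4e_i)=0 .$$
These are the first two identities.

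For $k=2,3$, the function $e^{-z}(F(z)+p)^k$ vanishes at both ends of the strip. With $a_i=c_i+p-1$, its residues at $x_i$ are $4a_i/\ell_i$ and $6(a_i^2-Q_i)/\ell_i$, respectively. Both families therefore sum to zero. Since $\alpha_i-1=n-p+a_i$, the remaining identities follow. $\square$

### 3.3 Proof of Lemma 2.3

Put $x_0=\infty$ and $x_{p+1}=-\infty$. Let $k$ be zero or the end of a block, let $t\in(x_{k+1},x_k)$, and set $z_i=x_i-t$. Take $b$ equal to $b_k$ or $b_{k+1}$, where defined, and put $a=be^t$. Then
$$\hat\alpha_i\le ae^{z_i}\quad(z_i>0),\qquad \hat\alpha_i\ge ae^{z_i}\quad(z_i<0). \tag{21}$$
Let $\theta_i=\theta(z_i)$, where $\theta$ decreases on each of the two open half-lines. Every block lies on one side of $t$, so (8) gives
$$n\sum_i\theta_i+\sum_{i<j}(\theta_i-\theta_j)c_{ij}=\sum_i\theta_i\alpha_i\le\sum_i\theta_i\hat\alpha_i. \tag{22}$$
With $C_i=\coth(z_i/2)$ and $T_i=\tanh(z_i/2)$, the addition formulas read
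$$(C_i-C_j)c_{ij}=1-C_iC_j,\qquad (T_i-T_j)c_{ij}=1-T_iT_j. \tag{23}$$

(a) Take $\theta_i=1/(e^{z_i}-1)=(C_i-1)/2$, and put $\gamma=p+\sum\theta_i$. By (23), the left side of (22) equals
$$(\gamma-p)(n-\gamma)+\sum_i\theta_i(1+\theta_i),$$
and the last sum is positive. By (21), the right side of (22) is at most $a\gamma$. Hence
$$(\gamma-p)(n-\gamma)\le a\gamma .$$

As $t$ crosses its interval, $\gamma$ increases continuously from $-\infty$ to $\infty$. The exceptions are that it starts at $p$ if $k=p$, and ends at $0$ if $k=0$.

For $k\ge1$, choose $\gamma=\sqrt{np}$ and $b=b_k$. This gives $\hat\alpha_k\ge a\ge(\sqrt n-\sqrt p)^2$. For $k<p$, choose $\gamma=-\sqrt{np}$ and $b=b_{k+1}$. This gives $\hat\alpha_{k+1}\le a\le(\sqrt n+\sqrt p)^2$. Since $\hat\alpha_i$ decreases within each block, (a) follows.

(b) Let $1\le k<p$ and take $\theta_i=C_i-T_i=2/\sinh z_i$. By continuity we can choose $t$ so that $\sum\theta_i=0$. Take $b=b_k$, so that $a\le\hat\alpha_k\le4n$. Since $\sum C_i=\sum T_i$, the left side of (22) is
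$$\tfrac12\sum_i(C_i^2-T_i^2)\ge\tfrac12\sum_i\sinh^{-2}(z_i/2).$$
By (21) and $\hat\alpha_i\le4n$, the right side of (22) is
$$\sum_i\theta_i(\hat\alpha_i-a)\le8n\sum_i\frac{1-e^{-|z_i|}}{\sinh|z_i|}\le8n\varrho(t).$$
Thus
$$\sum_j\sinh^{-2}(z_j/2)\le16n\varrho(t)\le16np. \tag{24}$$

If $x_i$ and $x_j$ lie on opposite sides of $t$, then $q_{ij}\le\sinh^{-2}(z_j/2)$. This proves the bound on $q_{k,k+1}$.

Now fix $i$, and sum $q_{ij}$ over the indices $j$ on the opposite side of $t$. If $|x_i-t|\le1$, then (24) and $|\varrho'|\le\varrho$ bound this sum by $16e\,n\varrho(x_i)$. Otherwise each term is $O(\operatorname{sech}(x_i-x_j))$, so the sum is $O(\varrho(x_i))$. Applying this at the two boundaries of the block of $i$ gives $Q_i^o\lesssim n\varrho(x_i)$.

(c) On the set where the block of $i$ is $J$, we have $\hat\alpha_i=\ell_i\alpha_J/\ell_J$. Two locally Lipschitz functions have the same derivatives almost everywhere on the set where they agree. Since $\partial_i\alpha_J=-Q_i^o/2$, the formula for $\partial_i\hat\alpha_i$ follows. The bound on $\Gamma_i$ then follows from $Q_i^o\le Q_i$. $\square$

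### 3.4 Proof of Lemma 2.4

By convexity of $g\mapsto g^{-2}$,
$$\sum_i(x_i-x_{i+l})^{-2}\le H/l^2\qquad(l\ge1). \tag{25}$$
Since $q_{ij}\le4(x_i-x_j)^{-2}$, the two deterministic bounds follow.

Put $v_i=1/g_i-1/g_{i-1}$, with the convention $1/g_0=1/g_p=0$. For any vector $y$,
$$\langle v,y\rangle=\sum_{k<p}(y_k-y_{k+1})/g_k .$$
Let $h_i=\sum_{j\ne i}(x_i-x_j)^{-1}$. Then
$$\langle v,h\rangle=2H-\sum_{k<p}\ \sum_{j\ne k,k+1}\frac1{(x_k-x_j)(x_{k+1}-x_j)} .$$
The terms with $j=k-1$ or $j=k+2$ add up to
$$\sum_{k\le p-2}\frac1{g_kg_{k+1}}=H-\frac{|v|^2}2 .$$
By (25) and the Cauchy–Schwarz inequality, the terms with $j$ at distance $l\ge2$ from $\{k,k+1\}$ add up to at most $2H/\{l(l+1)\}$. Their total over $l\ge2$ is at most $H$. Therefore $\langle v,h\rangle\ge|v|^2/2$.

The function $\coth(z/2)-2/z$, given the value 0 at the origin, is increasing. So $\alpha_i-2h_i$ is nonincreasing in $i$, and
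$$\langle v,\alpha\rangle\ge2\langle v,h\rangle\ge|v|^2 .$$
On the other hand, (9) gives
$$\langle v,\hat\alpha\rangle\le\sum_{k<p}\hat\alpha_k\frac{1-e^{-g_k}}{g_k}\le np .$$
Subtracting, we get $|v|^2\le np+|v||r|$, and hence
$$|v|^2\le2np+|r|^2. \tag{26}$$

The density in Section 3.1 shows that $\mathbb EH<\infty$. By Lemma 2.1,
$$\mathbb E\langle s,v\rangle=-\mathbb E\sum_i\partial_iv_i=2\,\mathbb EH,\qquad \mathbb E|s|^2\le np+\tfrac12\mathbb EQ\le np+7\,\mathbb EH .$$
The Cauchy–Schwarz inequality and (26) now give
$$4(\mathbb EH)^2\le(np+7\,\mathbb EH)(2np+\mathbb E|r|^2).$$
Either $\mathbb EH\le np$, or the first factor on the right is at most $8\,\mathbb EH$. In both cases, $\mathbb EH\le4np+2\,\mathbb E|r|^2$.

Finally, Lemma 2.1(a) and the inequality $Q\le|c|^2$ give
$$\mathbb E\sum_i(A_i-n)c_i=\mathbb E\big[|c|^2-Q/2\big]\ge\tfrac12\mathbb E|c|^2 .$$
By Lemma 2.1(d) and the Cauchy–Schwarz inequality, $\mathbb E|c|^2\le4np^2$. Since $r=c-w$ and $|w|^2\le9np^2$, we conclude that $\mathbb E|r|^2\lesssim np^2$. $\square$

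## References

Dey, D.K., Srinivasan, C., 1985. Estimation of a covariance matrix under Stein's loss. Ann. Statist. 13, 1581–1591.

Efron, B., Morris, C., 1976. Multivariate empirical Bayes and estimation of covariance matrices. Ann. Statist. 4, 22–32.

Haff, L.R., 1991. The variational form of certain Bayes estimators. Ann. Statist. 19, 1163–1190.

James, W., Stein, C., 1961. Estimation with quadratic loss. Proc. Fourth Berkeley Symp. Math. Statist. Probab. 1, 361–379.

Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. Ann. Math. Statist. 28, 573–601.

Konno, Y., 2007. Improving the sample covariance matrix for a complex elliptically contoured distribution. J. Statist. Plann. Inference 137, 2475–2486.

Kubokawa, T., Srivastava, M.S., 1999. Robust improvement in estimation of a covariance matrix in an elliptically contoured distribution. Ann. Statist. 27, 600–609.

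Ledoit, O., Wolf, M., 2018. Optimal estimation of a large-dimensional covariance matrix under Stein's loss. Bernoulli 24, 3791–3832.

Lin, S.P., Perlman, M.D., 1985. A Monte Carlo comparison of four estimators for a covariance matrix. In Multivariate Analysis VI (P.R. Krishnaiah, ed.), North-Holland, Amsterdam.

Lin, Z., Pan, G., 2024. Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

Rajaratnam, B., Vincenzi, D., 2016. A theoretical study of Stein's covariance estimator. Biometrika 103, 653–666.

Robertson, T., Wright, F.T., Dykstra, R.L., 1988. Order Restricted Statistical Inference. Wiley, Chichester.

Sheena, Y., 1995. Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. J. Japan Statist. Soc. 25, 35–48.

Sheena, Y., Takemura, A., 1992. Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. J. Multivariate Anal. 41, 117–131.

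Stein, C., 1975. Estimation of a covariance matrix. Rietz Lecture, IMS Annual Meeting, Atlanta.

Stein, C., 1977. Lectures on the theory of estimation of many parameters (in Russian). English translation: J. Soviet Math. 34 (1986), 1373–1403.

Sutherland, B., 1971. Exact results for a quantum many-body problem in one dimension. Phys. Rev. A 4, 2019–2021.

Svensson, L., Lundberg, M., 2004. Estimating complex covariance matrices. Proc. 38th Asilomar Conference on Signals, Systems and Computers.

Yekutieli, D., Xiang, D., Wallin, J., Bogdan, M., 2026. Hierarchical Bayesian estimation of covariance matrices. arXiv:2606.24751.
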